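\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\LBT}{\mathcal{L}_{BT}}

\title{On the Local Representation Efficiency of Barlow Twins: \\ A Sharp Law for the Rank of the Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barlow Twins and related self-supervised methods reduce redundancy by decorrelating the $d$ coordinates of a representation. Uncorrelated coordinates can nevertheless be functions of very few variables. We determine how many \emph{degrees of freedom} a given value of the loss guarantees, measuring them by the rank of the Fisher Information Matrix (FIM) at individual data points. For mixtures of $M$ Gaussian classes under Gaussian augmentation noise, the answer is a staircase. Let $\rho$ be the view correlation of a linear feature of a standard Gaussian class, and let $\lambda$ be the redundancy weight. When the allowed loss per coordinate lies between $(1-\rho^K)^2$ and $(1-\rho^{K+1})^2$, the least possible rank has order exactly $(\min\{1,\lambda\}\,d/M)^{1/K}$. For arbitrary classes satisfying a logarithmic Sobolev inequality, we prove a lower bound whose exponent passes through $1/K$ at the same thresholds. The lower bounds hold for every square-integrable encoder and are independent of the input dimension. They rest on a compression theorem: a representation whose FIM has approximate rank $k$ at each point, in directions that may vary arbitrarily, can be approximated from $O(1+k)$ nats of information about its input.
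\end{abstract}

\section{Introduction}

Barlow Twins \cite{zbontar} trains an encoder so that each output coordinate is stable under augmentation and different coordinates are uncorrelated. Decorrelation is a standard remedy for \emph{dimensional collapse} in self-supervised learning (SSL) \cite{hua}, but it only excludes linear redundancy. The $\binom{k}{K}$ products of $K$ out of $k$ independent standard Gaussian variables are uncorrelated, and they have just $k$ degrees of freedom. Such harmonics are familiar from slow feature analysis \cite{wiskott}, and trained representations have been observed to collapse locally while spanning many dimensions globally \cite{ldreg}. How much of this nonlinear redundancy does the objective rule out?

Zhang \cite{zhang} proposed to measure the \emph{efficiency} of a representation through the spectrum of a Fisher Information Matrix (FIM), and argued that Barlow Twins is fully efficient when its cross-correlation matrix $C$ is the identity. The FIM in that work is taken with respect to the representation itself, so it is the same for all encoders, and $C=I$ is not attainable in its noise model. We therefore take the FIM with respect to the input, and work at positive loss. We also count its eigenvalues \emph{before} averaging over the data, since the products above have a perfectly isotropic average FIM.

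Earlier theory does not determine this count. Spectral analyses \cite{haochen,dai} describe optimal encoders by eigenfunctions of an augmentation operator. Chung and Kim \cite{chung} use a first-order expansion to argue that Barlow Twins favors Jacobians of high effective rank. The closest theorem we know is that of Klindt, LeCun and Balestriero \cite{klindt}: for Gaussian latent variables, a whitened encoder with nearly optimal alignment is nearly linear. Its range of validity lies within the first step of the staircase found here. Outside SSL, active subspace bounds \cite{zahm} require the important directions of the Jacobian to be fixed, their nonlinear versions require Poincar\'e inequalities on level sets \cite{nouy}, and the information bounds of \cite{aras} use averaged Fisher information.

This paper makes three contributions.
\begin{enumerate}
\item We prove that low pointwise rank of the FIM forces low information content (Proposition \ref{prop:compress}), and deduce a dimension-free inequality between $C$ and the local spectrum of the FIM (Theorem \ref{thm:connection}).
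\item We show that the Barlow Twins loss certifies a local dimension polynomial in the width, with an explicit exponent, for every encoder and every mixture of log-Sobolev classes (Theorem \ref{thm:main}).
\item We show that for Gaussian classes the result is sharp in the width, the redundancy weight, the number of classes and the loss thresholds (Theorem \ref{thm:sharp}).
\end{enumerate}

\section{Theoretical Framework}

\subsection{The Statistical Manifold Induced by an Encoder}

The data lie in $\R^m$, with $m$ arbitrary. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\|\cdot\|_q$ for $L^q$ norms of scalar or vector-valued functions, and $\MI(\cdot\,;\cdot)$ for mutual information in nats. For $g\ge0$, let $\Ent_\mu(g)=\E_\mu[g\log g]-\E_\mu[g]\log\E_\mu[g]$. All projections are orthogonal, and $\Pi^\perp=I-\Pi$.

\begin{assumption}[Log-Sobolev Classes]
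\label{as:data}
The data distribution is a mixture $p_{\mathrm{data}}=\sum_{a=1}^M w_ap_a$ with $w_a>0$. Each class $p_a$ satisfies
\begin{equation}
\label{eq:lsi}
\Ent_{p_a}(g^2)\le2\E_{p_a}|\nabla g|^2
\end{equation}
for all bounded smooth $g$ with bounded gradient.
\end{assumption}

The constant in \eqref{eq:lsi} only fixes the unit of length. A Gaussian satisfies \eqref{eq:lsi} exactly when its covariance is at most $I$. The inequality also holds for every $1$-strongly log-concave law and every $1$-Lipschitz image of a standard Gaussian \cite{bgl}. In particular, a class may be supported on a curved set of low dimension.

\begin{assumption}[Augmentations Ending in Gaussian Noise]
\label{as:aug}
The two views are $X^A=U^A+\sqrt\tau\,\xi^A$ and $X^B=U^B+\sqrt\tau\,\xi^B$, where $\tau>0$. The pair $(U^A,U^B)$ is any coupling of $p_{\mathrm{data}}$ with itself, and $\xi^A,\xi^B$ are standard Gaussian vectors, independent of each other and of this pair. We put
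\[
\rho=\frac1{1+\tau}.
\]
\end{assumption}

The basic case is $U^A=U^B$. We write $X=U+\sqrt\tau\,\xi$ for a single view. An \emph{encoder} is any measurable map $f:\R^m\to\R^d$ with $\E|f(X)|^2<\infty$. Since $f$ is arbitrary, it may include a nonlinear map from latent variables to observations, as in \cite{klindt}.

The representation of a data point $u$ is the mean embedding of its views,
\[
h(u)=\E f(u+\sqrt\tau\,\xi).
\]
Following \cite{zhang}, we regard it as the parameter of a Gaussian distribution, whose variance we set to one.

\begin{definition}[Fisher Information Matrix]
The matrix $G(u)$ is the Fisher information matrix of the family $\{\mathcal N(h(u),I_d):u\in\R^m\}$ with respect to $u$.
\end{definition}

\begin{lemma}[FIM of the Mean Representation]
\label{lem:fim}
The map $h$ is smooth, with Jacobian $J_h(u)=\tau^{-1/2}\E[f(u+\sqrt\tau\,\xi)\,\xi^\top]$. Moreover,
\[
G(u)=J_h(u)^\top J_h(u),\qquad \E\tr G(U)\le\tau^{-1}\E|f(X)|^2 .
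\]
\end{lemma}

\begin{proof}
For some $u_0$, the function $f$ is square-integrable under $\mathcal N(u_0,\tau I)$. The density of $\mathcal N(u,\tau I)$ with respect to this law depends smoothly on $u$ as an element of $L^2$. We may therefore differentiate under the integral, which gives $J_h$. The score at an observation $y$ is $J_h(u)^\top(y-h(u))$, which gives $G$. Finally, Bessel's inequality for the orthonormal variables $\xi_1,\dots,\xi_m$ gives $\tau\|J_h(u)\|_F^2\le\E|f(u+\sqrt\tau\,\xi)|^2$.
\end{proof}

\subsection{Local Representation Efficiency}

Let $\nu_1(u)\ge\nu_2(u)\ge\cdots$ be the eigenvalues of $G(u)$.

\begin{definition}[Local Intrinsic Dimension and Efficiency]
\label{def:dim}
For a tolerance $\theta\ge0$, the \emph{local intrinsic dimension} of the representation is
\begin{equation}
k_\theta(h)=\min\Big\{k\ge0:\ \E\sum_{j>k}\nu_j(U)\le\theta d\Big\}.
\end{equation}
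Its \emph{local efficiency} is $\eta_\theta=k_\theta(h)/d$.
\end{definition}

Thus $k_0(h)$ is the essential supremum of $\rank G(U)$. A positive tolerance prevents negligible eigenvalues from being counted. When $\E|f(X)|^2=d$, Lemma \ref{lem:fim} shows that discarding a fraction $\epsilon$ of the mean trace, as in \cite{zhang}, is allowed by the tolerance $\theta=\epsilon/\tau$.

We also treat the encoder itself. If $f$ is locally Lipschitz, define $k_\theta(f)$ in the same way from the eigenvalues of $J_f(X)^\top J_f(X)$, and let
\[
B(f)=\frac1d\E\|J_f(X)\|_F^2
\]
be its average Fisher information per coordinate.

The loss alone cannot bound $k_\theta(f)$, because encoders of Jacobian rank at most one are dense in $L^2$. Indeed, a simple function is a bounded Lipschitz curve composed with a scalar function, and the scalar function can be smoothed. Our bound for $f$ will therefore involve $B(f)$. We avoid the much stronger assumption of a dimension-free Lipschitz constant, under which a trace of order $d$ already implies a rank of order $d$.

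\section{Analysis of Barlow Twins}

\subsection{The Population Objective}

The cross-correlation matrix is $C=\E[f(X^A)f(X^B)^\top]$. The noises are independent, so $C=\E[h(U^A)h(U^B)^\top]$. By the Cauchy--Schwarz inequality, every projection $\Pi$ of $\R^d$ satisfies
\begin{equation}
\label{eq:coupling}
\tr(\Pi^\perp C)\le\E|\Pi^\perp h(U)|^2 .
\end{equation}

Call $f$ \emph{standardized} if each $f_i(X)$ has mean zero and variance one. This is the population form of batch normalization. For a standardized encoder and a weight $\lambda>0$, the loss is
\begin{equation}
\LBT(f)=\sum_i(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2 .
\end{equation}
The weight will enter only through the \emph{effective width}
\[
d_\lambda=\min\{1,\lambda\}\,d .
\]

\begin{lemma}[Small Loss Spreads the Correlation]
\label{lem:loss}
If $f$ is standardized and $\LBT(f)\le\ell d$ with $\ell\le1$, then every projection $\Pi$ of rank $n$ satisfies
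\[
\tr(\Pi^\perp C)\ge\Big(1-\sqrt\ell-\sqrt{2n/d_\lambda}\Big)d .
\]
\end{lemma}

\begin{proof}
The first sum in the loss gives $\tr C\ge(1-\sqrt\ell)d$. Since $|C_{ii}|\le1$, the second gives $\|C\|_F^2\le d+d/\lambda\le2d^2/d_\lambda$. Now use $\tr(\Pi C)\le\sqrt n\,\|C\|_F$.
\end{proof}

\subsection{Linking the Cross-Correlation Matrix to the Local FIM}

The link passes through mutual information. We first show that a representation of local dimension $k$ can be approximated from about $k$ nats. We then show that $k$ nats can support only polynomially many uncorrelated stable features.

Until Theorem \ref{thm:connection}, we work with one class $\mu$ satisfying \eqref{eq:lsi}. Let $U\sim\mu$, let $W$ be an independent standard Brownian motion, and put
\[
X_t=U+W_t,\qquad \mu_t=\operatorname{Law}(X_t),\qquad Q_tg(u)=\E g(u+W_t).
\]
Then $X_\tau$ is a view and $h=Q_\tau f$. In this subsection $0<\epsilon<1$, and $A$ denotes constants depending only on $\tau$, $\epsilon$ and the exponent $s$ introduced below.

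The next lemma is known. Part (a) is the backward contraction in \cite{ccsw}; see \cite{ko} for the forward direction. Part (b) follows from Gross's argument \cite{gross}. We give the proof because the exact constants determine our thresholds.

\begin{lemma}[Contraction under Gaussian Noise]
\label{lem:heat}
Let $t_0>0$.
\begin{enumerate}
\item[(a)] For bounded $g\ge0$, we have $\Ent_\mu(Q_{t_0}g)\le(1+t_0)^{-1}\Ent_{\mu_{t_0}}(g)$.
\item[(b)] If $p>1$ and $q-1=(1+t_0)(p-1)$, then $Q_{t_0}$ is a contraction from $L^p(\mu_{t_0})$ to $L^q(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Tensorizing \eqref{eq:lsi} with the Gaussian log-Sobolev inequality, and applying the result to $g(u+\sqrt t\,\xi)$, gives
\begin{equation}
\label{eq:lsit}
\Ent_{\mu_t}(g^2)\le2(1+t)\E_{\mu_t}|\nabla g|^2 .
\end{equation}
By approximation, we may assume that $g$ is a positive constant plus a nonnegative smooth function of compact support. Put $g_t=Q_{t_0-t}g$. Then $g_t(X_t)$ is a martingale, bounded above and away from zero. It\^o's formula and \eqref{eq:lsit} give
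\[
\frac{d}{dt}\Ent_{\mu_t}(g_t)=\frac12\E_{\mu_t}\frac{|\nabla g_t|^2}{g_t}\ge\frac{\Ent_{\mu_t}(g_t)}{1+t}.
\]
Hence $\Ent_{\mu_t}(g_t)/(1+t)$ is nondecreasing, which proves (a).

For (b), let $q_t=1+(p-1)(1+t_0)/(1+t)$, so that $q_t'=-(q_t-1)/(1+t)$. It\^o's formula now gives
\[
\E_{\mu_t}[g_t^{q_t}]\;\frac{d}{dt}\log\|g_t\|_{L^{q_t}(\mu_t)}
=\frac{q_t'}{q_t^2}\Ent_{\mu_t}(g_t^{q_t})+\frac{q_t-1}{2}\E_{\mu_t}\big[g_t^{q_t-2}|\nabla g_t|^2\big].
\]
This is nonnegative by \eqref{eq:lsit} applied to $g_t^{q_t/2}$. Compare $t=0$ with $t=t_0$.
\end{proof}

We also need a matrix inequality that charges the dominant part of a Jacobian by its nuclear norm.

\begin{lemma}[Log-Determinant Bound]
\label{lem:logdet}
If $\Gamma=\Gamma_1+\Gamma_2$ and $\Delta\succeq0$, then
\[
\log\det(I+\Gamma\Gamma^\top+\Delta)\le2\|\Gamma_1\|_*+\|\Gamma_2\|_F^2+\tr\Delta .
\]
\end{lemma}

\begin{proof}
By concavity of $\log\det$, adding $\Delta$ contributes at most $\tr\Delta$. Let $\sigma_j$ be the singular values of $\Gamma$. Let $V$ have the same singular vectors as $\Gamma$, with singular values $v_j=\min\{\sigma_j,1\}$. Since $\log(1+\sigma_j^2)\le\min\{\sigma_j^2,\sigma_j\}\le2\sigma_jv_j-v_j^2$,
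\[
\log\det(I+\Gamma\Gamma^\top)\le2\langle V,\Gamma_1\rangle+\big(2\langle V,\Gamma_2\rangle-\|V\|_F^2\big)\le2\|\Gamma_1\|_*+\|\Gamma_2\|_F^2 .\qedhere
\]
\end{proof}

The following proposition is the central step. A Jacobian of low rank limits what the representation reveals about a small perturbation of its input. Lemma \ref{lem:heat}(a) shows that this local information is at least a fixed fraction of the total. Consequently, we never have to compare the singular directions at different points.

\begin{proposition}[Compression from Low Local Rank]
\label{prop:compress}
Let $\E|f(X_\tau)|^2\le1$. Let $J_h=J_1+J_2$ be a measurable decomposition for which $N=\E\|J_1(U)\|_*$ and $R=\E\|J_2(U)\|_F^2$ are finite. Then there are a random vector $Y$ and a map $\phi$ with $\E|\phi(Y)|^2\le1$ such that
\[
\MI(U;Y)\le A(1+N^2),\qquad \|h(U)-\phi(Y)\|_2\le\sqrt R+\epsilon .
\]
\end{proposition}

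If $J_1$ is the rank-$k$ truncation of $J_h$, then $N^2\le k/\tau$ by Lemma \ref{lem:fim}, and $R=\E\sum_{j>k}\nu_j(U)$.

\begin{proof}
If $R>1$, take $Y$ constant and $\phi=0$. Assume $R\le1$. For $0<t<\tau$ and $\gamma>0$ to be chosen, define
\[
Z=(Q_{\tau-t}f)(X_t),\qquad Y=\sqrt\gamma\,Z+\zeta,\qquad \phi(Y)=\E[Z\mid Y],
\]
where $\zeta\sim\mathcal N(0,I_d)$ is independent of $(U,W)$. Then $\E|\phi(Y)|^2\le\E|Z|^2\le1$. Put $\iota=\MI(X_t;Y)=\MI(Z;Y)$. The Gaussian maximum-entropy bound gives $\iota\le\gamma/2$.

\emph{From global to local information.} Given $Y=y$, the density $g_y$ of $X_t$ with respect to $\mu_t$ is proportional to $\exp(-|y-\sqrt\gamma\,Q_{\tau-t}f|^2/2)$, so it is bounded. The conditional density of $U$ with respect to $\mu$ is $Q_tg_y$. Averaging Lemma \ref{lem:heat}(a) over $y$ gives $\MI(U;Y)\le\iota/(1+t)$. Since $U\to X_t\to Y$ is a Markov chain, $\iota=\MI(U;Y)+\MI(X_t;Y\mid U)$. Therefore
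\begin{equation}
\label{eq:local}
\frac{t}{1+t}\,\iota\le\MI(X_t;Y\mid U)\le\frac12\E\log\det\big(I+\gamma\Cov(Z\mid U)\big),
\end{equation}
where the last step is again the maximum-entropy bound.

\emph{The local covariance.} For almost every $u$, expand $f(u+\sqrt\tau\,\xi)=\sum_{j\ge0}F_j(u,\xi)$ into its Hermite components of degree $j$ in $\xi$. By Lemma \ref{lem:fim}, $F_0=h(u)$ and $F_1=\sqrt\tau\,J_h(u)\xi$. Each process $t^{j/2}F_j(u,W_t/\sqrt t)$ is a martingale, so
\[
Z=\E[f(X_\tau)\mid U,W_t]=\sum_{j\ge0}(t/\tau)^{j/2}F_j(U,W_t/\sqrt t).
\]
Components of different degrees are orthogonal given $U$, and $\sum_j\E|F_j|^2\le1$. Hence
\begin{equation}
\label{eq:hermite}
\Cov(Z\mid U)=t\,J_hJ_h^\top+\Delta,\qquad \Delta\succeq0,\qquad \E\tr\Delta\le\frac{t^2}{\tau^2},\qquad \E|Z-h(U)|^2\le\frac t\tau .
\end{equation}
Insert this in \eqref{eq:local} and apply Lemma \ref{lem:logdet} with $\Gamma_i=\sqrt{\gamma t}\,J_i$ and remainder $\gamma\Delta$. We obtain
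\begin{equation}
\label{eq:info}
\frac{2\iota}{\gamma}\le(1+t)\Big(R+\frac{2N}{\sqrt{\gamma t}}+\frac t{\tau^2}\Big).
\end{equation}

\emph{The reconstruction error.} Let $e(\gamma')=\E\big|Z-\E[Z\mid\sqrt{\gamma'}Z+\zeta]\big|^2$. The identity of Guo, Shamai and Verd\'u \cite{gsv}, valid for every square-integrable $Z$, states that $2\iota=\int_0^\gamma e(\gamma')\,d\gamma'$. The function $e$ is nonincreasing, so $\E|Z-\phi(Y)|^2\le2\iota/\gamma$.

Choose $\gamma=(1+N^2)/t^3$. Then \eqref{eq:hermite} and \eqref{eq:info} give
\[
\|h(U)-\phi(Y)\|_2\le\sqrt{t/\tau}+\sqrt{(1+t)(R+2t+t/\tau^2)} .
\]
Since $R\le1$, this is at most $\sqrt R+\epsilon$ for a value of $t$ depending only on $\tau$ and $\epsilon$. Finally, $\MI(U;Y)\le\iota\le(1+N^2)/(2t^3)$.
\end{proof}

Next we isolate the features that are stable under augmentation. Call a pair $(s,r)$ \emph{admissible} in either of two cases:
\begin{itemize}
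\item $s\ge1$ is real and $r=\rho^s$;
\item all classes under consideration are Gaussian, $s\ge1$ is an integer, and $r=\rho^{s+1}$.
\end{itemize}
Fix an admissible pair and write $Q=Q_\tau:L^2(\mu_\tau)\to L^2(\mu)$.

\begin{lemma}[The Stable Subspace]
\label{lem:stable}
There is a projection $P$ of $L^2(\mu)$ with the following properties.
\begin{enumerate}
\item[(a)] Every $g$ in the range of $P$ satisfies $\|g\|_q\le\rho^{-s}(q-1)^{s/2}\|g\|_2$ for all $q\ge2$.
\item[(b)] Every $g\in L^2(\mu_\tau)$ of mean zero satisfies $\|Qg\|_2^2\le r\|g\|_2^2+(1-r/\rho)\|PQg\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=QQ^*$. Applying Lemma \ref{lem:heat}(a) to $1+\delta g$, with $g$ bounded and $\delta\to0$, shows that $\|Qg\|_2^2\le\rho\|g\|_2^2$ when $g$ has mean zero. Thus $0\preceq T\preceq\rho I$ on functions of mean zero.

In the first admissible case, let $P$ be the spectral projection of $T$ for $[\rho^s,1]$. By Lemma \ref{lem:heat}(b) and duality, both $Q$ and $Q^*$ are contractions from $L^p$ to $L^{1+(p-1)/\rho}$ for every $p>1$. Hence $T^j$ is a contraction from $L^2$ to $L^{1+\rho^{-2j}}$. Take the least integer $j\ge0$ with $\rho^{-2j}\ge q-1$, so that $\rho^{-j}\le\rho^{-1}\sqrt{q-1}$. Any $g$ in the range of $P$ equals $T^j\tilde g$ for some $\tilde g$ with $\|\tilde g\|_2\le\rho^{-sj}\|g\|_2$. This proves (a).

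In the Gaussian case, let $P$ project onto the polynomials of degree at most $s$. Gaussian hypercontractivity \cite{bgl} gives $\|g\|_q\le(q-1)^{s/2}\|g\|_2$ on this space. Let $v_i\le1$ be the nonzero principal variances of $\mu$. By Mehler's formula, the Hermite polynomial with multi-index $\alpha$ is an eigenfunction of $T$, with eigenvalue $\prod_i(v_i/(v_i+\tau))^{\alpha_i}\le\rho^{|\alpha|}$.

In both cases $P$ fixes the constants and commutes with $T$, and $T\preceq rI$ on the kernel of $P$. Put $S=I-(1-r/\rho)P$. On functions of mean zero,
\[
\|S^{1/2}Q\|^2=\|S^{1/2}TS^{1/2}\|\le\max\{(r/\rho)\rho,\ r\}=r .
\]
This is (b).
\end{proof}

We let $P$ act coordinatewise on vector-valued functions, so that it commutes with projections of $\R^d$. The next lemma adapts the proof of the level-$k$ inequalities of Boolean analysis \cite[Section 9.5]{odonnell} to mutual information.

\begin{lemma}[Little Information Supports Few Stable Directions]
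\label{lem:level}
Let $Y$ be a random vector with $\iota=\MI(U;Y)<\infty$. Let $\phi(Y)\in\R^d$ satisfy $\E|\phi(Y)|^2\le1$, and put $v(u)=\E[\phi(Y)\mid U=u]$. Then there is a projection $\Pi$ of $\R^d$ such that
\[
\rank\Pi\le A(1+\iota)^s,\qquad \|\Pi^\perp Pv\|_2\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi(u,y)$ be the density of $(U,Y)$ with respect to the product of its marginals. Put
\[
b=16\cdot9^s\rho^{-4s}\epsilon^{-4}(1+\iota),\qquad \mathcal E=\{\pi(U,Y)>e^b\}.
\]
The negative part of $\log\pi(U,Y)$ has expectation at most $1/e$, so $\Pr(\mathcal E)\le(1+\iota)/b$. Split $v=v_1+v_2$, where $v_2(u)=\E[\phi(Y)\mathbf 1_{\mathcal E}\mid U=u]$.

Let $g=Pg$ be vector-valued with $\|g\|_2=1$. Lemma \ref{lem:stable}(a) gives $\|g\|_4^2\le\sum_i\|g_i\|_4^2\le3^s\rho^{-2s}$. By H\"older's inequality,
\[
\langle v_2,g\rangle=\E\big[\langle\phi(Y),g(U)\rangle\mathbf 1_{\mathcal E}\big]\le3^{s/2}\rho^{-s}\Pr(\mathcal E)^{1/4}\le\epsilon/2 .
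\]
Hence $\|Pv_2\|_2\le\epsilon/2$.

For the other part, let $\pi_y(u)=\pi(u,y)\mathbf 1\{\pi(u,y)\le e^b\}$, so that $v_1(u)=\E[\phi(Y)\pi_Y(u)]$ for fixed $u$. For almost every $y$ we have $\|\pi_y\|_1\le1$ and $\|\pi_y\|_\infty\le e^b$, and therefore $\|\pi_y\|_{1+1/b}\le e$. The dual form of Lemma \ref{lem:stable}(a), with $q=b+1$, gives
\[
\|P\pi_y\|_2\le e\rho^{-s}b^{s/2}=:H .
\]
Identify $L^2(\mu;\R^d)$ with the Hilbert--Schmidt operators from $L^2(\mu)$ to $\R^d$. Then $Pv_1=\E[\phi(Y)\otimes P\pi_Y]$ is an average of operators of rank at most one. Its nuclear norm is at most $H\E|\phi(Y)|\le H$.

Let $\Pi$ project onto its left singular vectors with singular value greater than $\epsilon^2/(4H)$. There are at most $4H^2/\epsilon^2\le A(1+\iota)^s$ of these. The squares of the remaining singular values sum to at most $\epsilon^2/4$. Thus $\|\Pi^\perp Pv_1\|_2\le\epsilon/2$.
\end{proof}

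We now return to the mixture and combine the two steps.

\begin{theorem}[Connection between $C$ and the Local FIM]
\label{thm:connection}
Under Assumptions \ref{as:data} and \ref{as:aug}, let $(s,r)$ be admissible and let $\E|f(X)|^2=d$. Let $J_h=J_1+J_2$ be a measurable decomposition for which $N^2=\E\|J_1(U)\|_*^2$ and $R=\E\|J_2(U)\|_F^2$ are finite. Then there is a projection $\Pi$ of $\R^d$ such that
\begin{equation}
\label{eq:connection}
\rank\Pi\le AM\Big(1+\frac{N^2}d\Big)^s,\qquad \tr(\Pi^\perp C)\le(r+\epsilon)d+\Big(1-\frac r\rho\Big)R .
\end{equation}
The constant $A$ depends only on $\tau$, $s$ and $\epsilon$.
\end{theorem}

\begin{proof}
Write $\E_a$ for expectation when $U\sim p_a$, and let $P_a$ be the projection of Lemma \ref{lem:stable} for this class. Put
\[
N_a^2=\E_a\|J_1\|_*^2,\qquad R_a=\E_a\|J_2\|_F^2,\qquad \Lambda_a=\E_a|f(X)|^2+\frac{d\,N_a^2}{d+N^2}.
\]
Each $\Lambda_a$ is positive, since the views of every class have a positive density. Also,
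\[
\sum_aw_a\Lambda_a\le2d,\qquad \frac{N_a^2}{\Lambda_a}\le1+\frac{N^2}d .
\]

Apply Proposition \ref{prop:compress} to $f/\sqrt{\Lambda_a}$ in class $a$, and then Lemma \ref{lem:level} to the resulting $Y$ and $\phi$. By Jensen's inequality, $v=\E[\phi(Y)\mid U]$ is at least as close in $L^2$ to $h/\sqrt{\Lambda_a}$ as $\phi(Y)$ is. We obtain a projection $\Pi_a$ of rank at most $A(1+N^2/d)^s$ with
\[
x_a:=\Lambda_a^{-1/2}\,\|\Pi_a^\perp P_ah\|_{L^2(p_a)}\le\sqrt{R_a/\Lambda_a}+2\epsilon .
\]
Since also $x_a\le1$, it follows that $x_a^2\le R_a/\Lambda_a+4\epsilon$.

Let $\Pi$ project onto the span of the ranges of all the $\Pi_a$ and the $M$ vectors $\E_af(X)$. Its rank satisfies the stated bound, and $\Pi^\perp f$ has mean zero in every class. Lemma \ref{lem:stable}(b), applied to each coordinate, gives
\[
\E_a|\Pi^\perp h(U)|^2\le r\E_a|f(X)|^2+(1-r/\rho)(R_a+4\epsilon\Lambda_a).
\]
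Average over the classes and use \eqref{eq:coupling}. This gives \eqref{eq:connection} with $8\epsilon$ in place of $\epsilon$, which suffices.
\end{proof}

\subsection{The Exact Efficiency Law of Barlow Twins}

Fix a tolerance $0\le\theta<\rho$. For $s\ge1$, define the \emph{critical loss}
\begin{equation}
\ell_s=\big(1-\theta-(1-\theta/\rho)\rho^s\big)^2 .
\end{equation}
It increases strictly from $\ell_1=(1-\rho)^2$ towards $(1-\theta)^2$. When $\theta=0$, it equals $(1-\rho^s)^2$.

No smaller loss than $\ell_1$ is asymptotically attainable. Indeed, projecting out the class means and using Lemma \ref{lem:stable}(b) with $(s,r)=(1,\rho)$ gives $\tr(\Pi^\perp C)\le\rho d$. Lemma \ref{lem:loss} then forces $\sqrt\ell\ge1-\rho-\sqrt{2M/d_\lambda}$.

We can now state the main result.

\begin{theorem}[Local Dimension Guaranteed by the Loss]
\label{thm:main}
Under Assumptions \ref{as:data} and \ref{as:aug}, suppose that either
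\begin{itemize}
\item $s\ge1$ is real and $\ell<\ell_s$; or
\item the classes are Gaussian, $s\ge1$ is an integer, and $\ell<\ell_{s+1}$.
\end{itemize}
There is $c>0$, depending only on $\tau,\theta,s,\ell$, such that every standardized encoder with $\LBT(f)\le\ell d$ satisfies:
\begin{enumerate}
\item[(a)] $1+k_\theta(h)\ge c\,(d_\lambda/M)^{1/s}$;
\item[(b)] $1+B(f)\,k_\theta(f)\ge c\,(d_\lambda/M)^{1/s}$, if $f$ is locally Lipschitz and $B(f)<\infty$;
\item[(c)] $1+\MI(U;f(X))\ge c\,d_\lambda^{1/s}$, if $M=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\rho^s$ in the first case and $r=\rho^{s+1}$ in the second. The hypothesis says that
\[
\delta:=1-\sqrt\ell-r-(1-r/\rho)\theta>0 .
\]
Take $\epsilon=\delta/2$. By Lemma \ref{lem:loss}, for every projection $\Pi$,
\begin{equation}
\label{eq:forced}
\tr(\Pi^\perp C)\le\big(r+\epsilon+(1-r/\rho)\theta\big)d\quad\Longrightarrow\quad\rank\Pi\ge\delta^2d_\lambda/8 .
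\end{equation}

(a) Let $k=k_\theta(h)$. Let $J_1(u)$ be a measurable rank-$k$ truncation of the singular value decomposition of $J_h(u)$, and let $J_2$ be the remainder. Then $R\le\theta d$. Also $\|J_1\|_*^2\le k\tr G$, so $N^2\le kd/\tau$ by Lemma \ref{lem:fim}. Theorem \ref{thm:connection} and \eqref{eq:forced} give
\[
AM(1+k/\tau)^s\ge\delta^2d_\lambda/8 .
\]

(b) Gaussian integration by parts gives $J_h(U)=\E[J_f(X)\mid U]$. Split $J_f(X)$ into its truncation of rank $k=k_\theta(f)$ and the remainder. Let $J_1$ and $J_2$ be the conditional expectations of these two parts given $U$. Convexity of the norms gives $N^2\le kB(f)d$ and $R\le\theta d$. Conclude as in (a).

(c) We may assume that the information is finite. Apply Lemma \ref{lem:level} with $Y=f(X)$ and $\phi(Y)=Y/\sqrt d$, so that $v=h/\sqrt d$. It gives a projection of rank at most $A(1+\MI(U;f(X)))^s$ with $\|\Pi^\perp Ph\|_2^2\le\epsilon d$. Since $f$ has mean zero, Lemma \ref{lem:stable}(b) and \eqref{eq:coupling} give $\tr(\Pi^\perp C)\le(r+\epsilon)d$. Now use \eqref{eq:forced}.
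\end{proof}

These bounds are attained by products of input coordinates.

\begin{proposition}[Matching Encoders]
\label{prop:example}
Let $K\ge1$ be an integer, let $\ell_K<\ell<1$, and suppose that $d_\lambda\ge M$. There are a mixture of $M$ Gaussians of identity covariance and a standardized, locally Lipschitz encoder such that, with $U^A=U^B$,
\[
\LBT(f)\le\ell d,\qquad B(f)\le K,\qquad \max\{k_\theta(h),k_\theta(f)\}\le A'(d_\lambda/M)^{1/K}.
\]
If $M=1$ and $\theta=0$, then also $\MI(U;f(X))\le A'd_\lambda^{1/K}$. Here $A'$ depends only on $\tau,\theta,K,\ell$.
\end{proposition}

\begin{proof}
Put
\[
\delta=\frac{\ell-\ell_K}2,\qquad n=\min\{d,\lceil d_\lambda/\delta\rceil\},\qquad k=\Big\lceil K\Big(\frac{2d_\lambda}{\delta M}\Big)^{1/K}\Big\rceil .
\]
Then $M\binom kK\ge M(k/K)^K\ge n$. Choose $n$ distinct labels $(a,S)$, where $1\le a\le M$ and $S$ is a $K$-element subset of $\{1,\dots,k\}$. Give each output coordinate $i$ a label $(a_i,S_i)$, using each label at most $\lceil d/n\rceil$ times.

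The input coordinates are $x_0,\dots,x_{k+d}$. Take equally weighted classes $\mathcal N(aLe_0,I)$, with $L$ large. Let $\chi_a:\R\to[0,1]$ equal one within distance $L/4$ of $aL$, vanish beyond distance $L/3$, and be linear in between. If $M=1$, take $\chi_1\equiv1$ instead. Put $\psi_a=\chi_a/\|\chi_a(X^{(0)})\|_2$, where $X^{(0)}$ is coordinate $0$ of a view. As $L\to\infty$, the expected product of $\psi_a$ on one view and $\psi_{a'}$ on the other tends to $\mathbf 1\{a=a'\}$, and $\E\psi_a'(X^{(0)})^2\to0$. Define
\[
f_i(x)=\sqrt\theta\,x_{k+i}+\sqrt{(1-\theta/\rho)\rho^K}\;\psi_{a_i}(x_0)\prod_{j\in S_i}x_j .
\]

The view coordinates with index $j\ge1$ are independent and centered, and are independent of coordinate $0$. Each has variance $1/\rho$, and covariance $1$ between the two views. Hence $f$ is standardized. As $L\to\infty$,
\[
C_{ij}\to\theta\,\mathbf 1\{i=j\}+(1-\theta/\rho)\rho^K\,\mathbf 1\{(a_i,S_i)=(a_j,S_j)\},\qquad B(f)\to\theta+K(\rho-\theta)<K .
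\]
The first sum in the loss tends to $\ell_Kd$. If $n=d$, the redundancy term tends to zero. If $n<d$, then $d_\lambda=\lambda d$, and its limit is at most $\lambda d^2/n\le\delta d$. Thus $\LBT(f)\le\ell d$ and $B(f)\le K$ for large $L$.

In both $f$ and $h$, the linear part has a Jacobian of squared Frobenius norm $\theta d$, and the rest depends on only $k+1$ variables. The Eckart--Young theorem gives $k_\theta(h),k_\theta(f)\le k+1$. If $M=1$ and $\theta=0$, then $f$ depends only on $x_1,\dots,x_k$, so $\MI(U;f(X))\le\frac k2\log(1+1/\tau)$.
\end{proof}

\begin{theorem}[The Staircase Law]
\label{thm:sharp}
Let $K\ge1$ be an integer and let $\ell_K<\ell<\ell_{K+1}$. Let $k^\star$ be the least value of $k_\theta(h)$ over all input dimensions, all mixtures of $M$ Gaussian classes and augmentations satisfying Assumptions \ref{as:data} and \ref{as:aug}, and all standardized encoders of width $d$ with $\LBT(f)\le\ell d$. Whenever $d_\lambda\ge M$,
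\begin{equation}
c\,\Big(\frac{d_\lambda}M\Big)^{1/K}\le1+k^\star\le c^{-1}\Big(\frac{d_\lambda}M\Big)^{1/K},
\end{equation}
where $c>0$ depends only on $\tau,\theta,K,\ell$.
\end{theorem}

\begin{proof}
Combine the Gaussian case of Theorem \ref{thm:main}(a), with $s=K$, and Proposition \ref{prop:example}.
\end{proof}

For fixed $\lambda$ and $M$, the guaranteed local efficiency on the $K$th step has order $d^{1/K-1}$. In particular, it stays bounded away from zero when $\ell<\ell_2$, and tends to zero when $\ell>\ell_2$.

The thresholds remain sharp for general log-Sobolev classes. Let $K\ge2$. If $\ell<\ell_K$, Theorem \ref{thm:main} applies with some $s<K$ and gives an exponent greater than $1/K$. If $\ell>\ell_K$, Proposition \ref{prop:example} rules out every such exponent.

Finally, we record what exact whitening and a bound on the \emph{average} Fisher information imply about the \emph{pointwise} rank. This statement involves no loss function.

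\begin{corollary}[Rank of a Whitened Map]
\label{cor:white}
Let $\xi\sim\mathcal N(0,I_m)$, and let $F:\R^m\to\R^d$ be locally Lipschitz with $\E F(\xi)=0$ and $\Cov F(\xi)=I_d$. Suppose that $\E\|J_F(\xi)\|_F^2\le\beta d$ with $\beta<K+1$, where $K\ge1$ is an integer. If $\rank J_F\le k$ almost everywhere, then $k\ge c(K,\beta)\,d^{1/K}$.
\end{corollary}

\begin{proof}
Take standard Gaussian data, $\tau=1$, $U^A=U^B$ and $f(x)=F(x/\sqrt2)$. Let $\omega_j$ be the fraction of the variance of $F$ in Hermite degree $j$. Then $\sum_jj\omega_j\le\beta$, so Jensen's inequality gives $\tr C=d\sum_j2^{-j}\omega_j\ge2^{-\beta}d$.

Apply Theorem \ref{thm:connection} with $(s,r)=(K,2^{-K-1})$, $\epsilon=(2^{-\beta}-r)/2$ and $J_2=0$. As in the proof of Theorem \ref{thm:main}(b), $N^2\le k\beta d$. Since $0\preceq C\preceq I$,
\[
A(1+k\beta)^K\ge\rank\Pi\ge\tr(\Pi C)\ge\epsilon d .
\]
As $F$ is not constant, $k\ge1$, and the claim follows.
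\end{proof}

Taking $d$ distinct products of $K$ coordinates gives $\E[J_FJ_F^\top]=KI_d$ and rank at most $\lceil Kd^{1/K}\rceil$. The exponent in the corollary is therefore optimal for $K\le\beta<K+1$. Products of $K+1$ coordinates show that the conclusion fails at $\beta=K+1$.

\section{Discussion and Conclusion}

Decorrelation and invariance together do limit nonlinear redundancy, and the value of the loss determines by how much. For Gaussian classes, the guaranteed number of degrees of freedom falls from order $d$ to $d^{1/2}$, then to $d^{1/3}$, and so on, as the loss crosses explicit thresholds. No encoder can undercut products of input coordinates by more than a constant factor, however its sensitive directions move with the input. Isotropy of the average FIM cannot distinguish these regimes, since it occurs in all of them. By Corollary \ref{cor:white}, the trace of the average FIM does give a guarantee.

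Theorem \ref{thm:connection} makes no reference to the training objective. The loss entered only through a lower bound on $\tr C$ and an upper bound on $\|C\|_F$. The same argument therefore applies to any method that supplies these two bounds, after rescaling so that $\E|f(X)|^2=d$. For example, when $U^A=U^B$ and $f$ is centered, $0\preceq C\preceq\Cov f(X)$. Control of the covariance, as sought by VICReg \cite{vicreg} and by whitening methods, then controls $\|C\|_F$.

\subsection{Limitations and Future Work}

For non-Gaussian classes, our exponent is proved sharp only at the thresholds $\ell_K$. At a loss $\ell_s$ with $s$ not an integer, the true exponent lies between $1/s$ and $1/\lfloor s\rfloor$, and we have not determined it. For Gaussian classes we have not studied the transition at $\ell=\ell_K$. All statements concern the population loss. The constants are large, so the results describe growth with the width and do not give useful numerical bounds for present-day networks.

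The log-Sobolev inequality cannot be weakened to a Poincar\'e inequality. Let $U^A=U^B$ have density $e^{-|u|}/2$ on $\R$, and let $f_i$ be the standardized odd extension of the indicator of $[iL,iL+1]$. The density of a view is at most $e^{\tau/2}$ times that of the data. A point of this interval stays in it with probability bounded below, so $C_{ii}\ge c(\tau)>0$ for large $L$. For $i\ne j$, we have $|C_{ij}|\le e^{O(dL)}\Pr(|X^A-X^B|\ge L-1)$, which tends to zero as $L\to\infty$. The loss per coordinate is thus bounded away from one at every width, although $k_0(h)\le1$.

It would be useful to know which step of the staircase gradient training reaches, and whether a similar law holds for augmentations without a Gaussian component, such as masking.

\end{document}
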